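# A Size–Depth Trade-off for Nested STL Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent operator-based control method for Signal Temporal Logic (STL) accepts arbitrarily nested always and eventually operators, at the cost of one repetition index and one free parameter per always-eventually pair. We ask how much of this nesting any rewriting can remove. Every chain of $N$ alternating operators over one predicate turns out to be equivalent to a formula of depth two, so the question is one of size. We consider formulae of depth $d$, $1\le d<N$, that imply the chain and accept every trajectory satisfying it with a fixed timing margin. We prove that their least number of predicate occurrences is the product of the $N-d$ smallest ratios of consecutive window widths, up to a polylogarithmic factor. The result concerns the scalar integrator with interval predicates, for fixed $N$ and ratios that exceed a polylogarithm of their product. The lower bound allows negation, until and punctual windows. It extends to operators with affine windows and shared parameters, quantified in blocks of bounded size.

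## 1 Introduction

Long-term autonomy involves commitments on several time scales at once. A robot may have to report every minute, for a whole hour, at least once a day, throughout a month. Signal Temporal Logic (STL) [Maler and Nickovic (2004)] states such a task compactly by nesting always and eventually operators, one for each time scale. A controller must either process this nesting or first replace the formula by a shallower one.

Both routes have been followed. Control Barrier Functions (CBFs) were first designed for non-nested formulae [Lindemann and Dimarogonas (2019)]. In [Marchesini et al. (2025)], an always-eventually pair is unrolled into a number of visits fixed in advance. The same rewriting enters the recursive design of [Peng et al. (2026)], and unrolling is used for discrete-time monitoring in [Kenwright et al. (2026)]. Nested formulae are processed through trees of reachable sets in [Yu et al. (2024)].

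Our starting point is the CBF-STL operator of [Rousseas and Dimarogonas (2026)]. Its composition rules merge consecutive operators of the same kind, but each always-eventually pair adds a repetition index and a free parameter (Thms. 1–3 and Rem. 1 there). The resulting controller has one barrier constraint per leaf of the formula. Could better rules remove these levels without multiplying the leaves?

To our knowledge, existing lower bounds do not settle this. Game arguments yield inexpressibility results for temporal logics [Etessami and Wilke (2000); Pandya and Shah (2011)], whereas we will see that these nestings are expressible at depth two. The depth hierarchy theorems for Boolean circuits [Sipser (1983); Håstad (1986); Rossman et al. (2015); Chen et al. (2016)] are the closest technical precedent. However, they count logical connectives towards the depth, and temporal depth does not. Here the cost of removing a level is polynomial in the window ratios, and the difficulty is to find the exact exponent.

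We prove three results on chains of $N$ alternating operators over one predicate.

1. Every chain is exactly equivalent to a formula of depth two (Thm. 1).
2. Allow a fixed timing margin, and let $N$ be fixed and the window widths well separated. The least size at depth $d\geq1$ is then the product of the $N-d$ smallest window ratios, up to a polylogarithmic factor (Thms. 2, 3). The lower bound is proved for the scalar integrator, against all STL formulae over interval predicates.
3. In the same setting, the lower bound extends to CBF-STL operators with affine windows and shared parameters, quantified in blocks of bounded size (Thm. 4).

In particular, if each window is $R$ times wider than the one inside it, **each level removed multiplies the size by $R^{1+o(1)}$**, and unrolling is essentially optimal.

The lower bound uses Håstad's block restrictions, in the projection form of [Rossman et al. (2015)]. Two further ingredients give the exact exponent. One is a weight that trades depth against size. The other is a switching estimate for terms almost as long as a whole block, which loses only logarithmic factors per level.

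#### Notation

We write $\chi[t]$ for $(x,t)\models\chi$ when the trajectory $x$ is clear, and $\chi[J]$ if this holds for all $t\in J$. Logarithms are to base two. The distance of a vertex $v$ from the root of a tree is $|v|$.

## 2 Problem Formulation

Consider the system
$$\dot x=u,\qquad x\in\mathbb R,\quad |u|\le1, \tag{1}$$
whose trajectories are the $1$-Lipschitz functions $x:\mathbb R\to\mathbb R$. A predicate is a condition $h(x)\ge0$ that defines a closed, possibly unbounded, interval. We reserve $\mu$ for the predicate $x\ge0$. Formulae are built from predicates with $\neg,\wedge,\vee$ and the following operators.

**Definition 1.** For real numbers $0\le a\le b$:

- $(F_{[a,b]}\chi)[t]$ iff $\chi[t']$ for some $t'\in[t+a,t+b]$;
- $(G_{[a,b]}\chi)[t]$ iff $\chi[t']$ for all $t'\in[t+a,t+b]$;
- $(\chi_1U_{[a,b]}\chi_2)[t]$ iff, for some $t'\in[t+a,t+b]$, $\chi_2$ holds at $t'$ and $\chi_1$ holds throughout $[t,t']$.

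The *size* of a formula is the number of leaves of its syntax tree, i.e., of predicate occurrences. Its *depth* is the largest number of temporal operators on a path from the root to a leaf.

**Definition 2 (Chain).** A chain of $N$ operators is a formula $\phi=\phi_N$ with
$$\phi_0=\mu,\qquad \phi_i=O^i_{[a_i,b_i]}\phi_{i-1},$$
where the $O^i\in\{G,F\}$ alternate and the widths $w_i=b_i-a_i$ are positive. Its ratios are $r_i=w_i/w_{i-1}$ for $2\le i\le N$, and their product is $H=w_N/w_1$. The chain is *increasing* if all ratios exceed one. For $1\le d<N$, let
$$\Lambda_d=\text{the product of the }N-d\text{ smallest of }r_2,\dots,r_N .$$

Control methods often accept a conservative rewriting, so we require less than equivalence.

**Definition 3 (Replacement).** For $\eta\in(0,\tfrac12]$, obtain $\phi_i^\eta$ from $\phi_i$ by lengthening each always window to $[a_j,b_j+\eta w_j]$ and shortening each eventually window to $[a_j+\eta w_j,b_j]$. A formula $\psi$ is an *$\eta$-replacement* of $\phi$ if, for every trajectory,
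$$\phi^\eta[0]\ \Rightarrow\ \psi[0]\ \Rightarrow\ \phi[0]. \tag{2}$$

Every formula equivalent to $\phi$ satisfies (2). Our problem is to find the least size of an $\eta$-replacement of depth at most $d$.

## 3 Nesting Depth Reduction

The results of this section hold for arbitrary signals and any predicate $\mu$.

### 3.1 Exact Reductions

Some alternations can be removed at no cost. The following identity is of a kind familiar from one-dimensional morphological filters [Rohwer (2005)].

**Proposition 1 (Absorption).** *Let $0\le b\le a$, $c\ge0$ and $e=\min\{b,c\}$. For every formula $\chi$,*
$$F_{[0,c]}G_{[0,b]}F_{[0,a]}\chi\ \equiv\ F_{[0,c-e]}G_{[e,b]}F_{[0,a]}\chi ,$$
*and likewise with $F$ and $G$ exchanged.*

**Proof.** The set $Y$ of times at which $F_{[0,a]}\chi$ holds is a union of closed intervals of length $a\ge b$. Hence $[t+e,t+b]$ lies in $Y$ iff it lies in a closed subinterval of $Y$ of length $b$. This happens iff $[t+s,t+s+b]\subseteq Y$ for some $s\in[0,e]$. Applying $F_{[0,c-e]}$ gives the identity, and negation gives its dual. ∎

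One of the two outer windows on the right is punctual, so it is only a time shift, and shifts commute with $F$ and $G$. Repeating the rule and merging consecutive operators of the same kind brings every chain to a form with $w_1<\dots<w_{N-1}$. This motivates our focus on increasing chains. Even these can be flattened if connectives are admitted between the operators.

**Theorem 1 (Collapse).** *Every chain is equivalent to a formula of depth at most two built from $\mu,\wedge,\vee,G,F$. For increasing chains and fixed $N$, its size is $O(H^{N-1})$.*

**Proof.** See Appendix. ∎

**Remark 1.** Depth one does not suffice for $G_{[0,2]}F_{[0,1]}\mu$. Given a formula of depth one, choose $s\in(0,1)$ such that $s+1$ is not one of its time bounds. Take a trajectory of speed at most $1/2$ that is negative exactly on $(s,s+1)$. A small time change supported near $s+1$ lengthens this interval and makes the chain false. It does not affect the given formula at time zero.

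### 3.2 Reductions with a Timing Margin

With a margin, a window can be replaced by finitely many samples, as in [Furia and Rossi (2010); Marchesini et al. (2025)]. Any set of levels other than the innermost can be treated in this way.

**Theorem 2 (Unrolling).** *For $1\le d<N$ and $\eta\in(0,\frac12]$, every increasing chain has an $\eta$-replacement of depth $d$ and size at most $(2/\eta)^{N-d}\Lambda_d$, built from $\mu,\wedge,\vee,G,F$.*

**Proof.** Let $\mathcal J\subseteq\{2,\dots,N\}$ index the $N-d$ smallest ratios. Put $I_i=[a_i+\eta w_i,b_i]$ if $O^i=F$, and $I_i=[a_i,b_i]$ if $O^i=G$. For $i\notin\mathcal J$ let $\Sigma_i=I_i$. For $i\in\mathcal J$ let $\Sigma_i\subset I_i$ be a finite set containing both endpoints, with consecutive points at most $\eta w_{i-1}$ apart. At most $r_i/\eta+2\le2r_i/\eta$ points are needed.

Let $\psi_0=\mu$. Let $\psi_i[t]$ state that $\psi_{i-1}[t+s]$ holds for some $s\in\Sigma_i$ if $O^i=F$, and for all $s\in\Sigma_i$ if $O^i=G$. For $i\in\mathcal J$ this is a finite disjunction or conjunction. Its shifts can be absorbed into the outermost windows of $\psi_{i-1}$, since $1\notin\mathcal J$. Thus $\psi_N$ has the stated depth and size.

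With $J_i=[0,\eta w_i]$, we claim that
$$\begin{aligned}
O^i=F:&\quad \phi_i^\eta[t]\Rightarrow\psi_i[t],&&\psi_i[t]\Rightarrow\phi_i[t+J_i],\\
O^i=G:&\quad \phi_i^\eta[t]\Rightarrow\psi_i[t+J_i],&&\psi_i[t]\Rightarrow\phi_i[t].
\end{aligned}$$
We use induction on $i$. The two implications involving $J_i$ follow from $\phi_{i-1}^\eta\Rightarrow\psi_{i-1}\Rightarrow\phi_{i-1}$ and $\Sigma_i\subseteq I_i$. The other two are immediate if $i\notin\mathcal J$, so let $i\in\mathcal J$.

If $O^i=F$, a witness $s\in I_i$ for $\phi_i^\eta[t]$ gives $\psi_{i-1}[t+s+J_{i-1}]$, and $s+J_{i-1}$ meets $\Sigma_i$. If $O^i=G$, then $\psi_i[t]$ gives $\phi_{i-1}[t+\Sigma_i+J_{i-1}]$, and $\Sigma_i+J_{i-1}$ covers $I_i$. This proves the claim, and $i=N$ yields (2). ∎

## 4 Lower Bounds on Nesting Depth Reduction

### 4.1 Preliminaries

For $m=(m_1,\dots,m_N)$, an *AND-OR tree* $f_m$ is a Boolean formula on $\prod_i m_i$ distinct variables with $N$ alternating levels of AND and OR gates. Gates on level $i$ have $m_i$ inputs, and level $1$ is adjacent to the variables.

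We compare these functions with a model in which connectives are unrestricted and temporal operators are ordered scans.

**Definition 4 (Network).** A *shape* is a finite rooted tree with a real *budget* $k_v\ge1$ at each vertex. A *network at $v$* consists of:

- a decision tree of depth at most $k_v$ on the input bits;
- for each child $c$ of $v$, a finite list of networks at $c$.

Its output lies in $\{0,1,\bot\}$ and is an arbitrary function of the leaf reached in the decision tree and of the values of the lists. The value of a list is its first output different from $\bot$, or $\bot$ if there is none. A network of the given shape is a network at the root. Its *volume* is the total number of networks it contains, including itself.

Let $P_j(m)$ be the largest product of at most $j$ entries of $m$. The *weight* of a shape is
$$W=\sum_v k_v\,P_{|v|}(m). \tag{3}$$

**Proposition 2 (Weight Bound).** *Let $\lambda\ge11$ be an integer, $m_1\ge2\lambda$, and $m_i\ge128\lambda^2$ for $i\ge2$. If a network of volume $M$ computes $f_m$ and $2(M+\prod_i m_i)<2^\lambda$, then its shape satisfies*
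$$W\ \ge\ \frac{m_1\cdots m_N}{(4\lambda)^{3(N-1)}} .$$

**Proof.** See Appendix. ∎

### 4.2 STL Formulae

The next theorem is our main result.

**Theorem 3 (Optimality of Unrolling).** *Let $\phi$ be an increasing chain of $N\ge2$ operators and let $\lambda=\lceil4N\log H\rceil$. Suppose that $r_i\ge2^{11}\lambda^2$ for $2\le i\le N$. For $1\le d<N$ and $\eta\in(0,\frac12]$, every $\eta$-replacement of $\phi$ of depth at most $d$ has size*
$$K\ \ge\ \frac{\Lambda_d}{(20\lambda)^{3(N-1)}} .$$

Two propositions connect this statement with Prop. 2. Set
$$r_1=\max_{i\ge2}r_i,\qquad m_i=\lfloor r_i/16\rfloor\quad(1\le i\le N). \tag{4}$$
Let $f_m$ have OR gates on the levels with $O^i=F$ and AND gates on the others.

For a family of trajectories $x_z$, a finite set $\mathcal C\subset\mathbb R$ is a *cut set* of a formula if, for every $z$, the truth value of the formula along $x_z$ is constant on each component of $\mathbb R\setminus\mathcal C$.

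**Proposition 3 (Test Trajectories).** *If all ratios are at least $16$, there are trajectories $x_z$ of (1), indexed by the inputs $z$ of $f_m$, such that:*

1. *$(x_z,0)\models\phi^\eta$ if $f_m(z)=1$, and $(x_z,0)\not\models\phi$ if $f_m(z)=0$;*
2. *for each $t$, the value $x_z(t)$ depends on at most two bits of $z$;*
3. *every predicate has a cut set of at most $20H^2$ points.*

**Proof.** See Appendix. ∎

**Proposition 4 (Formulae as Networks).** *If $\psi$ has size $K$ and depth at most $d$, where $d\ge1$, then its truth value on $x_z$ at time zero is computed from $z$ by a network. The shape has height at most $d$, at most $1+dK$ vertices, and total budget at most $(d+3)K$. Every list has length at most $41\cdot3^{d-1}KH^2$.*

**Proof.** See Appendix. ∎

**Proof of Thm. 3.** Since $\Lambda_d\le H$, we may assume $K\le H$. By (2) and Prop. 3, the network of Prop. 4 computes $f_m$.

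We have $H\ge2^{11(N-1)}$, so $\lambda\geq11$ and the lists have length at most $H^4$. Consequently
$$M\le(1+dK)H^{4d}\le H^{4N-2},\qquad \prod_i m_i\le r_1H\le H^2 .$$
Hence $2(M+\prod_i m_i)<H^{4N}\le2^\lambda$. Also $m_i\ge128\lambda^2$ for all $i$, so Prop. 2 gives
$$(d+3)K\,P_d(m)\ \ge\ W\ \ge\ \frac{m_1\cdots m_N}{(4\lambda)^{3(N-1)}} .$$

The quotient $m_1\cdots m_N/P_d(m)$ is the product of the $N-d$ smallest $m_i$. Since $m_1$ is a largest entry and $m_i\ge r_i/17$, it is at least $\Lambda_d/17^{N-d}$. The theorem follows from $(d+3)17^{N-d}\le4\cdot17^{N-1}\le5^{3(N-1)}$. ∎

**Corollary 1.** *Fix $1\le d<N$ and $\eta\in(0,\frac12]$, and consider a chain with windows $[0,R^i]$, $1\le i\le N$. As $R\to\infty$, the least size of an $\eta$-replacement of depth at most $d$ is*
$$O\big(R^{N-d}\big)\qquad\text{and}\qquad\Omega\big(R^{N-d}/\log^{3(N-1)}R\big).$$

For integer $R$, this chain is written with $O(\log R)$ bits, while every equivalent formula of smaller depth has size at least $R^{1-o(1)}$. Thus, with time bounds in binary, every additional level of nesting makes STL exponentially more succinct.

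### 4.3 CBF-STL Operators

The operators of [Rousseas and Dimarogonas (2026)] have windows $[\alpha(\tau),\beta(\tau)]$ whose parameters can be shared between leaves, which plain STL syntax does not provide. By Prop. 3 of that work, $\mathbf T_{\alpha,\beta}V_h$ stays non-negative along a trajectory exactly when
$$h(x(t))\ge0\quad\text{for all }t\in[\alpha(\tau),\beta(\tau)]. \tag{5}$$
We therefore take (5) as a basic condition.

**Definition 5 (Operator Expression).** An *atom* is an affine inequality in real parameters, or a condition (5) with a predicate $h\ge0$ and affine $\alpha,\beta$. An *operator expression* is built from atoms with $\neg,\wedge,\vee$ and quantifiers $\exists\tau,\forall\tau$, each binding a vector of at most $l$ parameters. All parameters must be bound.

**Theorem 4.** *For all $N\ge2$ and $l\ge1$ there is a constant $C$ with the following property. Let $\phi$ be an increasing chain of $N$ operators with all $r_i\ge C\lambda^2$, where $\lambda=\lceil4N\log H\rceil$, and let $1\le d<N$. Every operator expression with at most $d-1$ nested quantifiers that satisfies (2) in place of $\psi[0]$ has at least $\Lambda_d/(C\lambda)^{3(N-1)}$ atoms.*

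**Proof.** We may assume that the number $K$ of atoms is at most $H$. Rewrite each condition (5) as
$$\forall t\,\big(t<\alpha\ \vee\ t>\beta\ \vee\ h(x(t))\ge0\big).$$
There are now at most $dK$ quantifiers, nested at most $d$ deep. Name the variables by nesting level, padding each level to $l$ variables, so that they are coordinates of $\mathbb R^{ld}$.

Collect the affine functions in the inequalities. Add $\tau_j-e$ for every coordinate $\tau_j$ and every point $e$ in the cut sets that Prop. 3 gives for the predicates used. This yields $n=O(H^3)$ functions.

Cylindrical decomposition [Collins (1975)] provides partitions of $\mathbb R^1,\dots,\mathbb R^{ld}$ into $n^{O(1)}$ cells, with exponent depending only on $ld$. Each cell projects onto a cell of the preceding partition, and all $n$ functions have constant sign on each cell of the last.

By induction, the truth value of a subexpression on $x_z$ depends only on $z$ and on the cell containing the variables of the enclosing levels. A quantifier is then an OR or an AND over the cells above a given cell, which a list computes. We obtain a network for $f_m$ whose shape consists of a root and the quantifiers, with budget $2$ at every vertex and volume $H^{O(1)}$.

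Apply Prop. 2 with a sufficiently large constant multiple of $\lambda$. Since $W\le2(1+dK)P_d(m)$, the proof ends as for Thm. 3. ∎

If $O^1=G$, the formula of Thm. 2 translates into such an expression with $O(\Lambda_d)$ atoms for fixed $N$ and $\eta$. In that case Thm. 4 is also tight up to a polylogarithmic factor.

For example, $GF\cdots GF\,G\mu$ needs just one condition (5) when each pair $GF$ receives a universal time index and an existential parameter. With windows as in Cor. 1, saving even one of these quantifiers requires $R^{1-o(1)}$ atoms.

## 5 Methodological Example

Let $R$ be a large integer, let $\eta=1/2$, and consider
$$\phi=G_{[0,R^4]}F_{[0,R^2]}G_{[0,R]}\mu ,\qquad r_2=R,\quad r_3=R^2 .$$
Fixing the repetitions in advance amounts to unrolling the outer operator:
$$\bigwedge_{j=0}^{2R^2}F_{[(j+1)R^2/2,\,(j+2)R^2/2]}\,G_{[0,R]}\mu .$$
This has depth two and size $2R^2+1$. Thm. 2 instead unrolls the middle operator, whose ratio is smaller:
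$$G_{[0,R^4]}\bigvee_{j=R}^{2R}G_{[jR/2,\,jR/2+R]}\,\mu .$$
This has depth two and size $R+1$. Unrolling both gives depth one and size $(R+1)(2R^2+1)$.

By Thm. 3, every replacement has size $\Omega(R/\log^6R)$ at depth two and $\Omega(R^3/\log^6R)$ at depth one. By Thm. 4, the same bounds hold for operator expressions with one level of quantifiers and with none, respectively.

## 6 Conclusions & Future Works

Chains of always and eventually operators can all be expressed at depth two, and their benefit lies in succinctness. For fixed nesting depth and well-separated time scales, we have determined this benefit at every smaller positive depth, with a timing margin and up to polylogarithmic factors.

Several questions remain. We do not know whether the logarithmic loss or the condition on the ratios can be removed. For exact equivalence, the lower bound of Thm. 3 applies, but we have no matching upper bound. Our size counts repeated subformulae separately, and the trade-off with sharing is open. Finally, the lower bounds concern descriptions of the satisfying trajectories, and do not limit a planner that seeks only one of them.

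## References

Beame P (1994) A switching lemma primer. Technical report, University of Washington.

Chen X, Oliveira IC, Servedio RA and Tan LY (2016) Near-optimal small-depth lower bounds for small distance connectivity. *STOC*. arXiv:1509.07476.

Collins GE (1975) Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *LNCS* 33.

Etessami K and Wilke T (2000) An until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic. *Information and Computation* 160.

Furia CA and Rossi M (2010) A theory of sampling for continuous-time metric temporal logic. *ACM Transactions on Computational Logic*. arXiv:0911.5642.

Håstad J (1986) Almost optimal lower bounds for small depth circuits. *STOC*.

Kenwright L, Roop P, Chatterjee S and Allen N (2026) Synchronous observers revisited for runtime verification of Lustre using STL. arXiv:2608.12693.

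Lindemann L and Dimarogonas DV (2019) Control barrier functions for signal temporal logic tasks. *IEEE Control Systems Letters* 3.

Maler O and Nickovic D (2004) Monitoring temporal properties of continuous signals. *FORMATS/FTRTFT*.

Marchesini G, Liu S, Lindemann L and Dimarogonas DV (2025) Sampling-based planning under STL specifications: A forward invariance approach. arXiv:2506.10739.

Pandya PK and Shah SS (2011) On expressive powers of timed logics: Comparing boundedness, non-punctuality and deterministic freezing. arXiv:1102.5638.

Pandya PK and Shah SS (2012) The unary fragments of metric interval temporal logic: Bounded versus lower bound constraints. *ATVA*. arXiv:1305.3204.

Peng Y, Yan J, Ze K, Wang W and Pan Y (2026) Disturbance rejection control under nested signal temporal logic specifications: A recursive design approach. arXiv:2605.21708.

Pitassi T, Rossman B, Servedio RA and Tan LY (2016) Poly-logarithmic Frege depth lower bounds via an expander switching lemma. *STOC*.

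Razborov AA (1995) Bounded arithmetic and lower bounds in Boolean complexity. In: *Feasible Mathematics II*.

Rohwer C (2005) *Nonlinear Smoothing and Multiresolution Analysis*. Birkhäuser.

Rossman B, Servedio RA and Tan LY (2015) An average-case depth hierarchy theorem for Boolean circuits. *FOCS*.

Rousseas P and Dimarogonas DV (2026) An operator-based approach to STL. arXiv:2605.28092.

Sipser M (1983) Borel sets and circuit complexity. *STOC*.

Yu P, Tan X and Dimarogonas DV (2024) Continuous-time control synthesis under nested signal temporal logic specifications. *IEEE Transactions on Robotics* 40.

## Appendix

### Proof of Thm. 1

On a short interval, a non-punctual operator splits into two monotone conditions. This observation is closely related to the use of first and last occurrences in [Pandya and Shah (2012)].

Let $\delta=\frac12\min_i w_i$ and let $s$ range over $[0,\delta]$. A *fixed formula* is a formula of depth at most two over $\mu,\wedge,\vee,G,F$, evaluated at time $0$. A *local expression* combines, through $\wedge$ and $\vee$, fixed formulae and one occurrence of a formula $F_I\mu$ or $G_I\mu$ evaluated at time $s$. Boolean constants are allowed temporarily and simplified away at the end.

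We claim that for all $1\le i\le N$ and $c\ge0$ there are local expressions $E_-,E_+$, respectively non-increasing and non-decreasing in $s$ on every signal, such that
$$\phi_i[c+s]\iff\begin{cases}E_-(s)\vee E_+(s),&O^i=F,\\ E_-(s)\wedge E_+(s),&O^i=G.\end{cases}$$
Write $a=c+a_i$ and $b=c+b_i$, so that $b-a\ge2\delta$.

For $i=1$ and $O^1=F$, let $\sigma=(F_{[a+\delta,b]}\mu)[0]$ and take
$$E_-=\sigma\vee(F_{[a,a+\delta]}\mu)[s],\qquad E_+=\sigma\vee(F_{[b-\delta,b]}\mu)[s].$$
These state that $\mu$ holds somewhere in $[a+s,b]$ and in $[a+\delta,b+s]$, respectively. The case $O^1=G$ is dual.

Let $i>1$ and $O^i=G$, the other case again being dual. First, $\phi_{i-1}[J]$ is a fixed formula for every closed interval $J\subset[0,\infty)$ of length $\delta$. Indeed, the two expressions for $\phi_{i-1}$ on $J$ can be written as $E_\pm^0\vee(E_\pm^1\wedge\theta_\pm[s])$, where $E_\pm^0,E_\pm^1$ result from replacing the moving formula $\theta_\pm$ by false and true. With $G=G_{[0,\delta]}$, the statement $\phi_{i-1}[J]$ becomes
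$$E_-^0\vee E_+^0\vee(E_-^1\wedge G\theta_-)\vee(E_+^1\wedge G\theta_+)\vee\big(E_-^1\wedge E_+^1\wedge G(\theta_-\vee\theta_+)\big).$$
By taking conjunctions, $\phi_{i-1}[J]$ is also a fixed formula for longer compact intervals $J$.

Let $E'_\pm$ and $E''_\pm$ be the expressions for $\phi_{i-1}$ on $J'=[a,a+\delta]$ and $J''=[b,b+\delta]$. Split the window $[a+s,b+s]$ at $a+\delta$ and $b$.

- On the first part, $\phi_{i-1}$ holds throughout iff $E'_+(s)\vee\phi_{i-1}[J']$. Sufficiency is clear. For necessity, if $E'_+(s)$ fails then $E'_-(s)$ holds, so $E'_-$ holds on all of $[0,s]$.
- On the middle part, the condition is a fixed formula.
- On the last part, symmetrically, the condition is $E''_-(s)\vee\phi_{i-1}[J'']$.

Take the conjunction of the first two conditions as $E_+$ and the third as $E_-$. This proves the claim.

Setting $i=N$ and $c=s=0$ gives equivalence at time zero, hence at all times by translation. For an increasing chain, each step multiplies the size by $O(w_i/\delta)=O(H)$. ∎

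### Proof of Prop. 2

Partition the variables into blocks, and let $0<p\le\frac12$ and $q=1/(16\lambda)$. Independently, declare each variable *active* with probability $p$ and each block *live* with probability $q$. The resulting *projection*:

- sets inactive variables to $0$;
- sets the active variables of non-live blocks to $1$;
- replaces all active variables of a live block $b$ by one new variable $y_b$.

We may assume that decision trees never repeat a query on a path. The first estimate is a random-path argument, as in [Pitassi et al. (2016)].

**Proposition 5 (Shrinkage).** *Consider a decision tree of depth at most $k$. With probability at least $1-2^{-\lambda}$, every path that answers $0$ to all its inactive variables contains at most $\lambda\max\{1,pk\}$ active variables.*

**Proof.** Let $n$ be the least integer exceeding $\lambda\max\{1,pk\}$. Walk down the tree, answering $0$ to inactive variables and a fair random bit to active ones. Each queried variable is active with probability $p$, independently of the past. The walk therefore meets at least $n$ active variables with probability at most
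$$\binom{\lfloor k\rfloor}{n}p^n\le(ekp/n)^n\le(e/11)^n\le4^{-n}.$$
Conditionally on any active set that violates the conclusion, the walk does so with probability at least $2^{-n}$. Such sets thus have total probability at most $2^{-n}\le2^{-\lambda}$. ∎

A *term* is a conjunction of literals on distinct variables. A *decision list* is a sequence of terms with outputs. It returns the output of its first satisfied term, or $\bot$ if there is none. The second estimate uses the encoding method of [Razborov (1995); Beame (1994)].

**Proposition 6 (Switching).** *Suppose that every term of a decision list has at most $1/p$ literals, of which at most $\lambda$ are positive. With probability at least $1-2^{-\lambda}$, the projected list is computed by a decision tree of depth at most $\lambda$.*

**Proof.** An outcome $\omega$ consists of the active set and the live set. It defines a partial assignment in which exactly the active variables of live blocks are undetermined.

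Evaluate the projected list in rounds. Take the first term that has no false literal under the current partial assignment. Stop if there is no such term or if it is satisfied. Otherwise, query $y_b$ for every block $b$ in which the term has an undetermined variable, and give the answer to all active variables of $b$.

Call $\omega$ bad if some run makes more than $\lambda$ queries, and fix one such run. For round $j$, let $T_j$ be its term, $B_j\ne\emptyset$ its set of queried blocks, and $\xi_j\in\{0,1\}^{B_j}$ its answers. Let $Z_j$ be the set of variables that are negated in $T_j$ and undetermined at the start of the round. The sets $B_j$ are disjoint.

Obtain $\omega'$ by making all variables of $\bigcup_j Z_j$ inactive and all blocks of $\bigcup_jB_j$ non-live. With $\bar p=p/(1-p)$ and $\bar q=q/(1-q)$,
$$\Pr(\omega)=\Pr(\omega')\prod_j\bar q^{|B_j|}\bar p^{|Z_j|}\le2^{-\lambda}\Pr(\omega')\prod_j(2\bar q)^{|B_j|}\bar p^{|Z_j|}. \tag{6}$$

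The term $T_j$ is determined by $\omega'$ and the triples $(B_i,Z_i,\xi_i)$ with $i<j$. To see this, start from the partial assignment of $\omega'$. In each block of $B_i$, $i<j$, give the recorded answer to the variables that are active in $\omega'$ or belong to $Z_i$. The result extends the assignment at the start of round $j$, so it falsifies all terms before $T_j$. It satisfies $T_j$, because the previously undetermined variables of $T_j$ are now $0$ if negated and $1$ otherwise. Hence $T_j$ is the first term not falsified. Moreover, $\omega'$ and the whole sequence of triples determine $\omega$.

Given a term $T$, we sum $(2\bar q)^{|B|}\bar p^{|Z|}$ over its possible triples $(B,Z,\xi)$. Let $n_b$ count the negated variables of $T$ in block $b$. Let $e_b=1$ if $T$ has a positive literal in $b$, and $e_b=0$ otherwise. The set $Z$ lies within the blocks of $B$, and meets each of them that has $e_b=0$. The sum is therefore at most
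$$\prod_b(1+4\bar q\gamma_b)-1,\qquad\gamma_b=(1+\bar p)^{n_b}-1+e_b .$$
The function $n\mapsto(1+\bar p)^n-1$ is superadditive, so
$$\sum_b\gamma_b\le(1-p)^{-1/p}-1+\lambda\le\lambda+3 .$$
For $\lambda\ge11$, the sum over triples is thus at most $\exp\big(4(\lambda+3)/(16\lambda-1)\big)-1<\frac12$.

For fixed $\omega'$, the last products in (6) consequently sum to at most $2^{-J}$ over sequences of $J$ rounds. Summing over $J\ge1$ and over $\omega'$ bounds the probability of a bad outcome by $2^{-\lambda}$. ∎

We now prove Prop. 2 by induction on $N$.

*Base cases.* If the root has no children, the network is a decision tree. The real multilinear polynomial of $f_m$ has full degree $\prod_i m_i$, since degrees add at AND and OR gates on disjoint variables. Decision tree depth is at least the degree, so $W\ge\prod_i m_i$. If $N=1$ and the root has a child, then $W\ge P_1(m)=m_1$.

Now let $N\ge2$ and let the root have a child. Negating all inputs and the output if necessary, assume that level $1$ consists of OR gates. Use their input sets as blocks, and put $p=\lambda/m_1$.

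*Choice of projection.* Call a leaf $c$ of the shape *small* if $pk_c\le1$. A list of networks at a small leaf is a decision list: take, tree by tree, the paths with output different from $\bot$. Its terms have at most $1/p$ literals. *Trim* it by deleting all terms with more than $\lambda$ positive literals. We require that:

- (a) the conclusion of Prop. 5 holds for every decision tree in the network, with $k$ its budget;
- (b) the conclusion of Prop. 6 holds for every trimmed list;
- (c) every block has an active variable;
- (d) every gate on level $2$ has at least $m_2'=\lceil qm_2/2\rceil$ live blocks below it.

Each individual requirement fails with probability at most $2^{-\lambda}$. For (c) the bound is $(1-p)^{m_1}\le e^{-\lambda}$. For (d), Chernoff's inequality gives $e^{-qm_2/8}\le e^{-\lambda}$. Ignoring empty lists, there are at most $2(M+\prod_i m_i)<2^\lambda$ requirements, so some projection satisfies all of them. Fix one.

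*The projected function.* By (c), a level-$1$ gate becomes $y_b$ if its block is live and $1$ otherwise. By (d), we can set surplus variables $y_b$ to $1$ and obtain an AND-OR tree $f_{m'}$ with
$$m'=(m_2',m_3,\dots,m_N),\qquad m_2\ge m_2'\ge\frac{m_2}{32\lambda}\ge2\lambda .$$

*The projected network.* By (a), every term deleted in trimming has an inactive variable as a positive literal. Trimming therefore does not change the projected lists. By (b), each list at a small leaf can be evaluated with at most $\lambda$ queries, which we append to the decision tree of the network containing it. We may thus delete all small leaves from the shape, without increasing the volume.

Let $\nu_v$ be the number of children of $v$ in the old shape. A remaining vertex has $\nu_v\ge1$ or $pk_v>1$. By (a), its new decision trees have depth at most
$$\lambda\max\{1,pk_v\}+\lambda\nu_v\le\lambda(pk_v+2\nu_v)=:k_v',$$
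and $k_v'\ge1$.

*The new weight.* We have $P_j(m')\le P_j(m)$ and $m_1P_j(m')\le P_{j+1}(m)$. Charging the term $2\lambda\nu_v$ to the old children of $v$, whose budgets are at least one, gives
$$W'\le\lambda pW+\frac{2\lambda}{m_1}\sum_{c\ne\text{root}}P_{|c|}(m)\le\frac{\lambda^2+2\lambda}{m_1}W\le\frac{2\lambda^2}{m_1}W .$$
The induction hypothesis applies to $f_{m'}$ with the same $\lambda$. Therefore
$$W\ge\frac{m_1}{2\lambda^2}\cdot\frac{m_2}{32\lambda}\cdot\frac{m_3\cdots m_N}{(4\lambda)^{3(N-2)}}=\frac{m_1\cdots m_N}{(4\lambda)^{3(N-1)}} .\qquad∎$$

### Proof of Prop. 3

The offsets $a_i$ shift both $\phi$ and $\phi^\eta$ by $\sum_i a_i$. Translating the trajectories, we may assume that all $a_i=0$.

Put $w_0=w_1/r_1$ and $\Delta_0=4w_0$. For $i\ge1$ let $\pi_i=m_i\Delta_{i-1}$, and let $\Delta_i$ be a multiple of $\pi_i$ in $(3w_i,4w_i]$. Such a multiple exists because, inductively, $\pi_i\le w_i/4$ by (4). Also put
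$$\rho_i=2(w_0+\dots+w_i)\le3w_i<\Delta_i .$$

An *$i$-cell* is an interval $[k\Delta_i,(k+1)\Delta_i)\subseteq[0,\Delta_N)$ with integer $k$. Label the $N$-cell with the top gate of $f_m$. Inside an $i$-cell, label the successive $(i-1)$-cells cyclically with the $m_i$ inputs of its gate.

Given $z$, let $v_i(t)$ be the value of the label of the $i$-cell containing $t$. Extend $v_0$ by zero outside $[0,\Delta_N)$ and define
$$x_z(t)=\frac12\int_t^{t+2w_0}\big(2v_0(s)-1\big)\,ds .$$
Almost everywhere $\dot x_z(t)=v_0(t+2w_0)-v_0(t)\in[-1,1]$, so $x_z$ is a trajectory.

*Items 2 and 3.* The trajectory equals $-w_0$ outside $[-2w_0,\Delta_N]$. This interval contains at most $2r_1H+2\le4H^2$ points of $2w_0\mathbb Z$. Between consecutive points, at most two bits of $z$ select $x_z$ from two constant and two strictly monotone affine functions. The monotone ones meet the endpoints of a predicate's interval at no more than four times in total. These times and the grid points form the required cut set.

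*Item 1.* We prove the following by induction on $i$. Suppose that $v_i$ is constant on $[t,t+\rho_i]\subset[0,\Delta_N)$. Then $\phi_i^\eta[t]$ holds if the constant is $1$, and $\phi_i[t]$ fails if it is $0$. For $i=0$ this follows from $x_z(t)=\pm w_0$. For $i\ge1$ there are two cases.

Case 1) The constant is $0$ and $O^i=F$, or it is $1$ and $O^i=G$. Then $v_{i-1}$ has the same constant value on $[t,t+\rho_i]$. The induction hypothesis applies at every time in $[t,t+2w_i]$, which contains the relevant window.

Case 2) The constant is $1$ and $O^i=F$, or it is $0$ and $O^i=G$. The interval $[t+w_i/2,t+w_i]$ has length at least $2\pi_i$, so it contains some $[k\pi_i,(k+1)\pi_i)$. The latter lies in one $i$-cell and carries all inputs of that cell's gate. One of its $(i-1)$-cells therefore has the same value as the gate. Since $\rho_{i-1}<\Delta_{i-1}$, the induction hypothesis applies at the left endpoint of this cell. As $\eta\le\frac12$, that time is a witness for $\phi_i^\eta[t]$ if $O^i=F$. It refutes $\phi_i[t]$ if $O^i=G$.

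Item 1 is the case $i=N$, $t=0$. ∎

### Proof of Prop. 4

The *pieces* of a cut set are its points and the components of its complement. Consider a temporal operator with window $[a,b]$, and let $\mathcal C$ be a common cut set of its arguments. Its value at time $t$ is determined by the following scan.

- For $F$, scan the pieces meeting $[t+a,t+b]$ and stop with $1$ when the argument is true.
- For $G$, scan the same pieces and stop with $0$ when the argument is false.
- For $\chi_1U_{[a,b]}\chi_2$, scan the pieces meeting $[t,t+b]$ from left to right. Stop with $0$ if $\chi_1$ is false on the piece. Otherwise, stop with $1$ if the piece meets $[t+a,t+b]$ and $\chi_2$ is true on it.

If the scan never stops, the value is true for $G$ and false for $F$ and $U$.

The scan depends on $t$ only through the pieces containing $t$, $t+a$ and $t+b$. Hence $\mathcal C\cup(\mathcal C-a)\cup(\mathcal C-b)$ is a cut set of the resulting formula. For connectives, take unions of cut sets. By induction and Prop. 3, the arguments of any temporal operator in $\psi$ have a common cut set of at most $20\cdot3^{d-1}KH^2$ points. Each scan thus has the stated length.

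The shape has a root and one vertex for each occurrence of a temporal operator. Attach every operator and every predicate occurrence to its nearest enclosing temporal operator, or to the root if there is none. If $\kappa_v$ predicate occurrences are attached to $v$, put $k_v=1+2\kappa_v$. The height is at most $d$, there are at most $1+dK$ vertices, and the budgets sum to at most $1+dK+2K\le(d+3)K$.

Regard $\psi$ as the argument of the root. Working upwards, for each vertex $v$ and time $t$ we construct a network at $v$ that computes any prescribed $\{0,1,\bot\}$-valued function of the truth values of its arguments at $t$. Its decision tree reads the bits that determine the attached predicates. For each child, its list implements the scan above, with one network evaluated at a time in each scanned piece and with $\bot$ meaning "continue". The connectives are absorbed into the output function. Taking the root and $t=0$ completes the proof. ∎
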